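\documentclass[fleqn,10pt,onecolumn]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{The Optimal Linear Rate of Proximal Splitting\\ with a Weakly Convex Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayram and Selesnick compared the speed of two Douglas-Rachford algorithms for minimizing $f+g$, where $f$ is $s$-strongly convex with a $\sigma$-Lipschitz gradient and $g$ is $\rho$-weakly convex. For $0<\rho<s<\sigma$, we determine how far their rates can be improved. Among all deterministic algorithms that access $f$ through its proximity operator, with step-sizes $0$ and $\infty$ admitted as limits, the best dimension-free rate per evaluation for the distance to the minimizer is
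\[
\max\left\{\frac{\sqrt{\sigma-\rho}-\sqrt{s-\rho}}{\sqrt{\sigma-\rho}+\sqrt{s-\rho}},\;\; 1-\sqrt{\frac{1-\rho/s}{1-\rho/\sigma}}\right\}.
\]
The lower bound holds for the firm-threshold penalty, even if the algorithm knows the penalty completely. An explicit inertial splitting algorithm attains the rate. The first term is the rate of a convex splitting of the same cost. The second is caused by weak convexity. It dominates when $\sigma<4s$ and $\rho$ is close to $s$, and it disappears if $f$ is known to be quadratic. Douglas-Rachford iterations with constant parameters are suboptimal whenever $\rho>s\sigma/(s+\sigma)$.
\end{abstract}

\section{Introduction}

Splitting algorithms solve
\begin{equation}\label{eqn:problem}
\min_{x\in\R^n}\ \bigl\{h(x)=f(x)+g(x)\bigr\}
\end{equation}
by working with one term at a time. The usual tool is the proximity operator
\[
J_{\alpha f}(w)=\arg\min_x\ \frac{1}{2\alpha}\|x-w\|^2+f(x),
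\]
where $\|\cdot\|$ is the Euclidean norm. In sparse estimation, a non-convex penalty $g$ reduces bias, and $h$ stays convex as long as the data term $f$ has enough curvature to compensate. In this paper, we ask what such a penalty costs in convergence speed. We prove a lower bound that applies to every deterministic algorithm, and we construct an algorithm that matches it.

\subsection*{Two Algorithms for a Weakly Convex Penalty}

Throughout, $0<\rho<s<\sigma$ are fixed, and we assume the following.
\begin{itemize}
\item[(A$_1$)] $g:\R^n\to\R$ is $\rho$-weakly convex, that is, $g+\frac{\rho}{2}\|\cdot\|^2$ is convex.
\item[(A$_2$)] $f-\frac{s}{2}\|\cdot\|^2$ is convex, and $f$ has a $\sigma$-Lipschitz gradient.
\end{itemize}
Then $h$ has a unique minimizer $x^*$. This is the setting in which Bayram and Selesnick \cite[Sec.~IV]{BS} study convergence speed. They also take $f$ to be twice differentiable, which does not affect the optimal rate (see Section~\ref{sec:smooth}). The penalty in their experiments is that of firm thresholding \cite{GB}, given for $\tau>0$ by
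\begin{equation}\label{eqn:firm}
g(x)=\sum_i P(x_i),\qquad
P(t)=\begin{cases}\tau|t|-\rho t^2/2, & |t|\le\tau/\rho,\\ \tau^2/(2\rho), & |t|>\tau/\rho.\end{cases}
\end{equation}

The first algorithm in \cite{BS} runs the Douglas-Rachford iterations \cite{LM} on $f$ and $g$ directly. The best contraction factor obtained there for the underlying Peaceman-Rachford operator is
\begin{equation}\label{eqn:muT}
\mu_T=\frac{\sqrt{\sigma s}-s}{\sqrt{\sigma s}+s}\cdot\frac{\sqrt{\sigma s}+\rho}{\sqrt{\sigma s}-\rho}.
\end{equation}
The second runs them on the convex pair $\tilde f=f-\frac{\rho}{2}\|\cdot\|^2$ and $\tilde g=g+\frac{\rho}{2}\|\cdot\|^2$. This shift seems to reduce everything to the convex case. However, the proximity operators of $f$ yield $J_{\alpha\tilde f}$ only for $\alpha<1/\rho$, and the best step-size for $\tilde f$ may be far larger. We determine when this restriction can be circumvented and when it slows down every algorithm.

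\subsection*{The Optimal Rate}

We first specify what an algorithm may do.

\begin{defn}\label{def:call}
In a \emph{call}, one chooses $w\in\R^n$ and one of the equations
\begin{equation}\label{eqn:calls}
x=J_{\alpha f}(w)\ \ (\text{any }\alpha>0),\qquad\quad x=w,\qquad\quad \nabla f(x)=w,
\end{equation}
and receives its solution $x$, together with $f(x)$ and $\nabla f(x)$. An \emph{algorithm} is given $\rho$, $s$, $\sigma$, a point $x^0$ and the entire function $g$. Its calls and its output $\hat x$ are arbitrary deterministic functions of these data and of the earlier answers.
\end{defn}

The last two equations in \eqref{eqn:calls} describe the limits of $J_{\alpha f}(w)$ as $\alpha\to0$ and of $J_{\alpha f}(\alpha w)$ as $\alpha\to\infty$. Now let
\begin{equation}\label{eqn:R}
\kappa=\frac{\sigma-\rho}{s-\rho},\quad
\hat\kappa=\frac{s}{\sigma}\,\kappa,\quad
R_1=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad
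R_2=1-\frac{1}{\sqrt{\hat\kappa}},\quad
R=\max\{R_1,R_2\}.
\end{equation}
Since $1<\hat\kappa<\kappa$, both $R_1$ and $R_2$ lie in $(0,\,1-1/\sqrt\kappa)$. Our lower bound is as follows.

\begin{prop}\label{prop:lower}
Let $N\ge0$, $n=6N+4$, and let $g$ be the penalty in \eqref{eqn:firm}. There is a point $x^0$ such that, for every algorithm making at most $N$ calls, some $f$ satisfying (A$_2$) gives
\begin{equation}\label{eqn:lower}
\|\hat x-x^*\|\ \ge\ R^N\,\|x^0-x^*\|\ >\ 0.
\end{equation}
If $R$ is replaced by $R_1$ in \eqref{eqn:lower}, then $f$ can be taken to be quadratic.
\end{prop}

To describe the matching algorithm, we move all of the strong convexity to the penalty. Set
\[
F=f-\frac s2\|\cdot\|^2,\qquad G=g+\frac s2\|\cdot\|^2,\qquad \ell=\sigma-s,\qquad \mu=s-\rho.
\]
Then (A$_1$) says that $G$ is $\mu$-strongly convex, and (A$_2$) says that $F$ is convex with an $\ell$-Lipschitz gradient. After rescaling $w$, the equations in \eqref{eqn:calls} are exactly the equations
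\begin{equation}\label{eqn:call}
x+\gamma\,\nabla F(x)=w,\qquad 0\le\gamma\le1/s.
\end{equation}
The three types correspond to $\gamma=\alpha/(1+\alpha s)$, $\gamma=0$ and $\gamma=1/s$. We write $J_{\gamma F}(w)$ for the solution of \eqref{eqn:call}. Also, for any $\beta>0$, we have $J_{\beta G}(w)=J_{\alpha g}\bigl(w/(1+\beta s)\bigr)$ with $\alpha=\beta/(1+\beta s)<1/\rho$.

\begin{prop}\label{prop:upper}
Suppose (A$_1$) and (A$_2$) hold. For $0<r<1$, let $\beta=(1-r)/(2r\mu)$. Start from $z^0=x^0$, $u^0=q^0=\nabla F(x^0)$ and $p^0=x^0-q^0/\ell$. At iteration $k$, form $x^{k+1}$ and $p^{k+1}$ as in (a) or (b) below, with $q^{k+1}=\nabla F(x^{k+1})$. Then set
\begin{subequations}\label{eqn:alg}
\begin{align}
u^{k+1}&=r\,u^k+(1-r)\,q^{k+1}, & v^k&=z^k-(u^{k+1}-u^k)/\mu,\label{eqn:alg1}\\
y^{k+1}&=J_{\beta G}(v^k-\beta u^{k+1}), & z^{k+1}&=y^{k+1}+r\,(y^{k+1}-v^k).\label{eqn:alg2}
\end{align}
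\end{subequations}
\begin{enumerate}[(a)]
\item For general $f$, take $R\le r\le1-1/\sqrt\kappa$, $\gamma=\bigl(\kappa(1-r)^2-1\bigr)/\ell$, and
\begin{equation}\label{eqn:a}
x^{k+1}=J_{\gamma F}\bigl((1-r^2)z^k+r^2(p^k+u^k/\ell)+\gamma u^k\bigr),\qquad p^{k+1}=x^{k+1}-q^{k+1}/\ell.
\end{equation}
\item For quadratic $f$, take $r=R_1$ and
\begin{equation}\label{eqn:b}
x^{k+1}=\frac{(1-r)z^k+2r(p^k+u^k/\ell)}{1+r},\qquad p^{k+1}=(1+r)(x^{k+1}-q^{k+1}/\ell)-r\,p^k.
\end{equation}
\end{enumerate}
In both cases, for all $k\ge1$,
\begin{equation}\label{eqn:upper}
\|y^k-x^*\|\le(1+\sqrt\kappa)\,r^k\,\|x^0-x^*\|.
\end{equation}
\end{prop}

In (a), the condition $r\le1-1/\sqrt\kappa$ is equivalent to $\gamma\ge0$, and $r\ge R_2$ is equivalent to $\gamma\le1/s$. So, after one initial call, each iteration uses one call and one proximal step on $g$. The infinite step-size is needed only if $r=R_2$.

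With a warm start, the two propositions determine the number of calls up to an additive term that does not depend on the accuracy.

\begin{prop}\label{prop:count}
For $0<\varepsilon<1$, let $N(\varepsilon)$ be the least $N$ such that, in every dimension, some algorithm making at most $N$ calls guarantees $\|\hat x-x^*\|\le\varepsilon\|x^0-x^*\|$ under (A$_1$) and (A$_2$). Then
\[
\frac{\log(1/\varepsilon)}{\log(1/R)}\ \le\ N(\varepsilon)\ \le\ \frac{\log(1/\varepsilon)}{\log(1/R)}+4\sqrt\kappa+2.
\]
If $f$ is restricted to be quadratic, the same holds with $R_1$ in place of $R$.
\end{prop}

The number $R_1$ is the rate of the Peaceman-Rachford iterations on $\tilde f+\tilde g$ when every step-size is available \cite{GiBo}. From \eqref{eqn:R},
\begin{equation}\label{eqn:transition}
R_2>R_1\quad\Longleftrightarrow\quad \sqrt{\sigma/s}\,\bigl(1+1/\sqrt\kappa\bigr)<2.
\end{equation}
Thus, if $\sigma\ge4s$, the restriction $\alpha<1/\rho$ can be circumvented for every $\rho<s$. If $\sigma<4s$ and $\rho$ is close to $s$, no algorithm recovers the convex rate.

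\subsection*{Related Work and Contribution}

The convergence theory of \cite{BS} was extended by Guo, Han and Yuan \cite{GHY} and by Dao and Phan \cite{DP}. Douglas-Rachford iterations with two different step-sizes are studied in \cite{DP,NAG}. For convex pairs, Giselsson and Boyd \cite{GiBo} give tight rates, and Brice\~no-Arias and Rold\'an \cite{BR} optimize the rate over a family of shifted Peaceman-Rachford schemes. An accelerated version for quadratic $f$ appears in \cite{PSB}. These results concern particular families of iterations. In the present setting, tuning the Peaceman-Rachford iterations gives $R_1$ for $\rho<s\sigma/(s+\sigma)$, and we show that it cannot do so above this value.

Lower bounds for proximal oracles with convex terms are due to Woodworth and Srebro \cite{WS}, who build on Arjevani and Shamir \cite{AS}. They determine the number of calls up to constant or logarithmic factors, and so cannot separate $R_1$ from $R_2$. Our example for $R_1$ uses their idea of dividing Nesterov's quadratic chain \cite{Nesterov} between two terms. We also use the resisting-oracle argument, in the form found in \cite{WS}.

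For a single function with condition number $\kappa$ and gradient calls only, the optimal rate is $1-1/\sqrt\kappa$. The lower bound is due to Drori and Taylor \cite{DT}. It is attained by the triple momentum method \cite{VFL} and the method of \cite{TD}; see \cite{UTDT} for a composite version. Our $R_2$ is this rate for the Moreau envelope of $\tilde f$ with parameter $1/\rho$, whose condition number is $\hat\kappa$. Our second example is modeled on \cite{DT}, but it has to resist all step-sizes at once.

The upper bound uses the weighted off-by-one inequality of Lessard, Recht and Packard \cite{LRP}, as does \cite{VFL}. We found the coefficients by treating algorithm design as a robust control problem, in the spirit of \cite{SE,WCJG}, although the proof below is direct.

As far as we know, the exact rate \eqref{eqn:R} and the transition \eqref{eqn:transition} are new. So is an algorithm that attains the rate for $\rho>s\sigma/(s+\sigma)$. In that range, $R$ is strictly smaller than both the best Douglas-Rachford rate and the best rate with gradient calls.

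\subsection*{Outline}

Section~\ref{sec:lower} constructs the two examples behind Prop.~\ref{prop:lower}. Section~\ref{sec:upper} proves Props.~\ref{prop:upper} and~\ref{prop:count}. Section~\ref{sec:speed} compares Douglas-Rachford iterations with the optimal rate, and Section~\ref{sec:outlook} lists what remains open.

\section{Two Hard Examples (Proof of Prop.~\ref{prop:lower})}\label{sec:lower}

We construct functions for which
\begin{enumerate}[(i)]
\item each call uncovers at most one new direction,
\item the components of the minimizer along these directions decay slowly.
\end{enumerate}
We first show that these two properties imply a lower bound, and then give one example for $R_1$ and one for $R_2$. Here and in the next section, we write $\theta=1/\mu+1/\ell=\kappa/\ell$. It follows from \eqref{eqn:R} that
\begin{equation}\label{eqn:ident}
\ell\,(1-R_1)^2=4\mu R_1,\qquad (1-R_2)^2\,\theta=\frac1s+\frac1\ell.
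\end{equation}

\subsection{From Chains to Lower Bounds}

Fix $N\ge0$ and $0<r<1$. Define $\zeta\in\R^{N+1}$ by $\zeta_j=r^j$ for $j\le N$ and $\zeta_{N+1}=r^{N+1}/\sqrt{1-r^2}$. Then
\begin{equation}\label{eqn:tail}
\sum_{i=j}^{N+1}\zeta_i^2=\frac{r^{2j}}{1-r^2}\quad(1\le j\le N+1),\qquad\text{so that}\qquad \zeta_{N+1}=r^N\|\zeta\|.
\end{equation}
Let $E_k$ be the set of $(a,b)\in\R^{N+1}\times\R^{N+1}$ with $a_j=b_j=0$ for all $j>k$.

\begin{defn}\label{def:chain}
A convex function $\Phi$ on $\R^{N+1}\times\R^{N+1}$ with an $\ell$-Lipschitz gradient is an \emph{$r$-chain} if the following hold.
\begin{enumerate}[(i)]
\item If $1\le k\le N$, $0\le\gamma\le1/s$ and $\xi+\gamma\nabla\Phi(\xi)\in E_{k-1}$, then $\nabla\Phi(\xi)\in E_k$.
\item $\nabla_a\Phi(a^*,0)=-\mu a^*$ for some positive multiple $a^*$ of $\zeta$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:resist}
If an $r$-chain $\Phi$ exists, then the first claim of Prop.~\ref{prop:lower} holds with $r$ in place of $R$. If $\Phi$ is quadratic, so is $f$.
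\end{lem}

\begin{proof}
Replacing $\Phi$ by $\delta^2\Phi(\cdot/\delta)$ and $a^*$ by $\delta a^*$, with $\delta>0$, preserves Defn.~\ref{def:chain}. We may therefore assume that
\begin{equation}\label{eqn:small}
\|a^*\|<\tau/(2\rho),\qquad \|\nabla_b\Phi(a^*,0)\|\le\tau.
\end{equation}
Split $\R^n$ into two halves of dimension $3N+2$, and let $x^0=\bigl(\frac{\tau}{2\rho}\mathbf 1,\,0\bigr)$. Let $U$ be a $(3N+2)\times(N+1)$ matrix with orthonormal columns $U_1,\dots,U_{N+1}$, to be chosen below. With $\mathbf U=\operatorname{diag}(U,U)$, set
\[
f(x)=\Phi\bigl(\mathbf U^T(x-x^0)\bigr)+\frac s2\|x-x^0\|^2-\rho\ip{x^0}{x}.
\]
This function satisfies (A$_2$).

We claim that $x^*=x^0+(Ua^*,0)$. At this point, by (ii),
\[
\nabla f=\Bigl(\rho\,Ua^*-\frac\tau2\mathbf 1,\ \ U\nabla_b\Phi(a^*,0)\Bigr).
\]
By \eqref{eqn:small}, the coordinates of the point in the first half lie in $(0,\tau/\rho)$. There $P'(t)=\tau-\rho t$, which cancels the first half of $\nabla f$. The coordinates in the second half are zero. There the one-sided derivatives of $P$ are $\pm\tau$, while the entries of $\nabla f$ lie in $[-\tau,\tau]$. Hence all directional derivatives of the convex function $h$ are non-negative, which proves the claim.

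Now consider a call $(w,\gamma)$ in the form \eqref{eqn:call}. Put $\tilde w=w-x^0+\gamma(s+\rho)x^0$ and $\xi=\mathbf U^T(x-x^0)$. Since $\nabla F(x)=\mathbf U\nabla\Phi(\xi)-(s+\rho)x^0$, the solution $x$ is determined by
\begin{equation}\label{eqn:answer}
\xi+\gamma\nabla\Phi(\xi)=\mathbf U^T\tilde w,\qquad x=x^0+\tilde w-\gamma\,\mathbf U\nabla\Phi(\xi).
\end{equation}

We may assume that the algorithm makes exactly $N$ calls, and we choose the columns as it runs. When the $k$th call is made, let $U_k$ be a unit vector orthogonal to $U_1,\dots,U_{k-1}$ and to both halves of $\tilde w^1,\dots,\tilde w^k$. All later columns will also be orthogonal to these vectors. Therefore $\mathbf U^T\tilde w^k$ lies in $E_{k-1}$ and is determined by $U_1,\dots,U_{k-1}$. By (i) and \eqref{eqn:answer}, the answer $x$, $f(x)$, $\nabla f(x)$ is determined by $U_1,\dots,U_k$. So it can be returned before the remaining columns are fixed.

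Finally, choose $U_{N+1}$ orthogonal to the $N$ earlier columns, to the $2N$ halves of the vectors $\tilde w^k$, and to the first half of $\hat x-x^0$. These are $3N+1$ conditions in dimension $3N+2$, so such a unit vector exists. Taking the component of $\hat x-x^*$ along $(U_{N+1},0)$ and using \eqref{eqn:tail},
\[
\|\hat x-x^*\|\ge a^*_{N+1}=r^N\|a^*\|=r^N\|x^0-x^*\|.\qedhere
\]
\end{proof}

\subsection{A Quadratic Chain}

In the first example, $\Phi$ couples the variables only in small disjoint groups. The groups are joined through the constraint $b=0$, which the kink of the penalty enforces.

\begin{lem}\label{lem:quad}
There is a quadratic $R_1$-chain.
\end{lem}

\begin{proof}
Let $r=R_1$ and $c=\sqrt{1-r^2}$. Put $a_j^\pm=(a_j\pm b_j)/2$ for $1\le j\le N+1$, and let $a_0^+=1/2$ be a constant. Define $\Phi=\frac\ell2\sum_{j=0}^{N+1}d_j^2$, where
\[
d_j=a_j^+-a_{j+1}^-\ \ (0\le j<N),\qquad d_N=a_N^+-c\,a_{N+1}^-,\qquad d_{N+1}=a_{N+1}^+-r\,a_{N+1}^-.
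\]
If the constant $a_0^+$ is replaced by zero, then $c^2+r^2=1$ gives
\[
\sum_j d_j^2\le2\sum_{j\ge1}\bigl((a_j^+)^2+(a_j^-)^2\bigr)=\|(a,b)\|^2.
\]
So the Hessian of $\Phi$ lies between $0$ and $\ell I$.

Up to a common factor, the $a_j^\pm$ with $j\ge1$ are orthonormal coordinates. For $1\le k\le N$, the terms $d_0,\dots,d_{k-1}$ involve only $a_1^+,\dots,a_{k-1}^+$ and $a_1^-,\dots,a_k^-$. The other terms form a positive semidefinite quadratic form in the remaining coordinates. If $\xi+\gamma\nabla\Phi(\xi)\in E_{k-1}$, these remaining coordinates must therefore vanish in both $\xi$ and $\nabla\Phi(\xi)$. This gives (i).

At $(\zeta,0)$, we have $d_j=(1-r)r^j/2$ for $j\le N$ and $d_{N+1}=(1-r)r^{N+1}/(2c)$. Hence
\begin{align*}
\frac{\partial\Phi}{\partial a_j}&=\frac\ell2\,(d_j-d_{j-1})=-\frac{\ell(1-r)^2}{4r}\,\zeta_j\qquad(1\le j\le N),\\
\frac{\partial\Phi}{\partial a_{N+1}}&=\frac\ell2\,\bigl((1-r)d_{N+1}-c\,d_N\bigr)=-\frac{\ell(1-r)^2}{4r}\,\zeta_{N+1}.
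\end{align*}
By \eqref{eqn:ident}, (ii) holds with $a^*=\zeta$.
\end{proof}

\subsection{A Chain That Exploits the Step-Size Restriction}

Lemma~\ref{lem:quad} does not use the bound $\gamma\le1/s$. The second example depends on it. It is a smoothed maximum of affine functions, whose offsets are just large enough that no admissible step can reach two new pieces.

\begin{lem}\label{lem:max}
There is an $R_2$-chain.
\end{lem}

\begin{proof}
Let $r=R_2$ and $c_j=\theta\,r^{2j+1}/(1-r^2)$. On $\R^{N+1}$, define
\[
\phi_j(p)=c_j-\sum_{i<j}r^ip_i-\frac{r^j}{1-r}\,p_j\quad(1\le j\le N),\qquad \phi_{N+1}(p)=-\ip{\zeta}{p}.
\]
Let $\phi=\max_j\phi_j$ and
\[
\Phi(a,b)=\min_p\ \phi(p)+\frac\ell2\|a-p\|^2.
\]
As a Moreau envelope, $\Phi$ is convex with an $\ell$-Lipschitz gradient, and
\begin{equation}\label{eqn:moreau}
q\in\partial\phi(p)\quad\Longrightarrow\quad\nabla\Phi(p+q/\ell,\,b)=(q,0)\ \text{ for all }b.
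\end{equation}

We begin with (ii). By \eqref{eqn:tail}, for every $j\le N$,
\[
\phi_j(\theta\zeta)-\phi_{N+1}(\theta\zeta)=c_j+\theta\,r^{2j}\Bigl(\frac1{1-r^2}-\frac1{1-r}\Bigr)=0.
\]
Hence $-\zeta\in\partial\phi(\theta\zeta)$. Since $\theta-1/\ell=1/\mu$, \eqref{eqn:moreau} gives (ii) with $a^*=\zeta/\mu$.

For (i), let $(w_a,w_b)\in E_{k-1}$ and $0\le\gamma\le1/s$. Put $t=\gamma+1/\ell$, so that $t\le(1-r)^2\theta$ by \eqref{eqn:ident}. Consider the truncated maximum $\psi=\max_{j\le k}\phi_j$, and let
\[
p=J_{t\psi}(w_a),\qquad q=(w_a-p)/t\in\partial\psi(p).
\]
The vector $q$ is a convex combination of $\nabla\phi_1,\dots,\nabla\phi_k$. Therefore $p_i=q_i=0$ for $i>k$, and
\[
p_k=-t\,q_k\le\frac{t\,r^k}{1-r}\le\theta\,(1-r)\,r^k.
\]
For $k<j\le N+1$, the constant term of $\phi_j$ is at most $c_{k+1}$. It follows that
\[
\phi_j(p)-\phi_k(p)\le c_{k+1}-c_k+\frac{r^{k+1}}{1-r}\,p_k\le-\theta\,r^{2k+1}+\theta\,r^{2k+1}=0.
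\]
So $\phi(p)=\psi(p)$. Since $\phi\ge\psi$ everywhere, $q\in\partial\phi(p)$. By \eqref{eqn:moreau}, the point $\xi=(p+q/\ell,\,w_b)$ satisfies $\nabla\Phi(\xi)=(q,0)\in E_k$ and $\xi+\gamma\nabla\Phi(\xi)=(w_a,w_b)$. As $\Phi$ is convex, this equation has no other solution, and (i) follows.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:lower}}

Apply Lemma~\ref{lem:resist} to the chain of Lemma~\ref{lem:quad} if $R_1\ge R_2$, and to the chain of Lemma~\ref{lem:max} otherwise. The claim on quadratic $f$ follows from Lemmas~\ref{lem:resist} and~\ref{lem:quad}. \qed

\subsection{Discussion: Smoother Data Terms}\label{sec:smooth}

The function in Lemma~\ref{lem:max} is not twice differentiable in general. Nevertheless, for any $0<r<R$, the bound \eqref{eqn:lower} holds with $r^N$ in place of $R^N$ for an infinitely differentiable $f$.

To see this, pick $s<s'<\sigma'<\sigma$ such that the rate \eqref{eqn:R} for $(\rho,s',\sigma')$ exceeds $r$. The calls \eqref{eqn:calls} do not depend on these constants, so Prop.~\ref{prop:lower} provides an $f$ in this smaller class that defeats the given algorithm. Mollifications of $f$ have Hessians between $s'I$ and $\sigma'I$, and their values and gradients converge to those of $f$. Restore the original values and gradients at $x^*$ and at the finitely many points returned by the calls, by adding affine functions multiplied by fixed smooth bumps. The Hessian of this correction tends to zero uniformly, so the corrected function eventually satisfies (A$_2$). It produces the same answers and has the same minimizer.

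\section{An Inertial Splitting Algorithm (Proofs of Props.~\ref{prop:upper} and~\ref{prop:count})}\label{sec:upper}

We first move the solution to the origin. Let $q^*=\nabla F(x^*)$. Replace $F$ and $G$ by
\[
F(x^*+\cdot)-F(x^*)-\ip{q^*}{\cdot}\qquad\text{and}\qquad G(x^*+\cdot)-G(x^*)+\ip{q^*}{\cdot}.
\]
Subtract $x^*$ from $x^k,y^k,z^k,v^k$, subtract $q^*$ from $q^k,u^k$, and subtract $x^*-q^*/\ell$ from $p^k$. This leaves \eqref{eqn:alg}, \eqref{eqn:a}, \eqref{eqn:b} and the initialization unchanged. We may thus assume that
\[
x^*=0,\qquad F(0)=G(0)=0,\qquad \nabla F(0)=0,\qquad 0\in\partial G(0).
\]

\subsection{A Pair of Quadratic Forms}

The two halves of an iteration pass back and forth between the forms
\begin{align*}
V(z,u)&=\mu\|z\|^2+(1-r)\ip{z}{u}+\frac r\ell\|u\|^2,\\
W(z,u)&=r\mu\|z\|^2-(1-r)\ip{z}{u}+\frac1\ell\|u\|^2.
\end{align*}
Let $t=(1-r)^2\theta$ and
\[
m^k=(1-r^2)(z^k-u^k/\ell)-t\,(q^{k+1}-u^k).
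\]

\begin{lem}\label{lem:forms}
The updates in \eqref{eqn:alg} satisfy
\begin{align}
W(v^k,u^{k+1})&=r\,V(z^k,u^k)-\ip{q^{k+1}}{m^k},\label{eqn:half1}\\
V(z^{k+1},u^{k+1})&\le r\,W(v^k,u^{k+1}).\label{eqn:half2}
\end{align}
\end{lem}

\begin{proof}
For \eqref{eqn:half1}, write $z=z^k$, $u=u^k$ and $d=q^{k+1}-u$. Then $u^{k+1}=u+(1-r)d$ and $v^k=z-(1-r)d/\mu$. We expand $W$ and use $(1-r)^2/\mu+2(1-r)/\ell=t+(1-r^2)/\ell$ to obtain
\[
W(v^k,u^{k+1})=W(z,u)-(1-r^2)\ip{d}{z-u/\ell}+t\ip{d}{u+d}.
\]
By the definitions of the forms,
\[
W(z,u)=r\,V(z,u)-(1-r^2)\ip{u}{z-u/\ell}.
\]
Since $u+d=q^{k+1}$, these two identities give \eqref{eqn:half1}.

For \eqref{eqn:half2}, write $z=z^{k+1}$, $u=u^{k+1}$, $y=y^{k+1}$ and $v=v^k$. By \eqref{eqn:alg2}, the vector $e=(v-y)/\beta-u$ belongs to $\partial G(y)$. Strong convexity of $G$ then gives $\ip{y}{e}\ge\mu\|y\|^2$. We also have $z+rv=(1+r)y$ and $z-rv=(1-r)y+2r(y-v)$. Using $2r\mu=(1-r)/\beta$,
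\[
V(z,u)-r\,W(v,u)=\ip{z+rv}{\mu(z-rv)+(1-r)u}=(1-r^2)\ip{y}{\mu y-e}\le0.\qedhere
\]
\end{proof}

\subsection{The Role of Inertia}

The inner product in \eqref{eqn:half1} need not be non-negative. The extra variable $p^k$ is chosen so that this product has a telescoping lower bound.

\begin{lem}\label{lem:inertia}
In both cases of Prop.~\ref{prop:upper}, there are numbers $D_k\ge0$ such that
\begin{equation}\label{eqn:tele}
\ip{q^{k+1}}{m^k}\ge D_{k+1}-r^2D_k
\end{equation}
and
\begin{equation}\label{eqn:D0}
D_0\le\ip{q^0}{x^0}-\|q^0\|^2/\ell,\qquad D_0\le2F(x^0)-\|q^0\|^2/\ell.
\end{equation}
\end{lem}

\begin{proof}
(a) For a point $x$, write $q=\nabla F(x)$, $p=x-q/\ell$ and $D=F(x)-\|q\|^2/(2\ell)$. Use primes for a second point $x'$. A convex function with an $\ell$-Lipschitz gradient satisfies \cite[Thm.~2.1.5]{Nesterov}
\[
F(x')\ge F(x)+\ip{q}{x'-x}+\frac1{2\ell}\|q'-q\|^2,
\]
which is the same as $D'\ge D+\ip{q}{p'-p}$. Let $D_k$ be the value of $D$ at $x^k$. Applying the inequality to pairs taken from $0$, $x^k$ and $x^{k+1}$, we get
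\begin{equation}\label{eqn:three}
0\le D_k\le\ip{q^k}{p^k},\qquad \ip{q^{k+1}}{p^{k+1}-p^k}\ge D_{k+1}-D_k
\end{equation}
for all $k\ge0$. The bounds in \eqref{eqn:D0} read $D_0\le\ip{q^0}{p^0}$ and $D_0\le2D_0$, so both hold.

Since $t=\gamma+1/\ell$, \eqref{eqn:a} can be written as
\[
p^{k+1}+t\,q^{k+1}=r^2p^k+(1-r^2)(z^k-u^k/\ell)+t\,u^k.
\]
That is, $m^k=p^{k+1}-r^2p^k=r^2(p^{k+1}-p^k)+(1-r^2)p^{k+1}$. Now \eqref{eqn:tele} follows from \eqref{eqn:three}.

(b) Here $F(x)=\frac12\ip{x}{Ax}$ for a symmetric $A$ with $0\preceq A\preceq\ell I$. Define $\bar x^0=x^0$ and $\bar x^{k+1}=(1+r)x^{k+1}-r\bar x^k$. By induction, $p^k=(I-A/\ell)\bar x^k$. The matrix $M=A(I-A/\ell)$ is symmetric and positive semidefinite, and we set $D_k=\ip{\bar x^k}{M\bar x^k}$. Both bounds in \eqref{eqn:D0} are then equalities.

For $r=R_1$, we have $t=(1+r)^2/\ell$. So, by \eqref{eqn:b},
\[
\frac{m^k}{1+r}=(1-r)z^k+\frac{2r}{\ell}u^k-\frac{1+r}{\ell}q^{k+1}=(1+r)\Bigl(x^{k+1}-\frac{q^{k+1}}{\ell}\Bigr)-2r\,p^k=p^{k+1}-r\,p^k.
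\]
Since $(1+r)q^{k+1}=A(\bar x^{k+1}+r\bar x^k)$, we conclude that
\[
\ip{q^{k+1}}{m^k}=\ip{\bar x^{k+1}+r\bar x^k}{M(\bar x^{k+1}-r\bar x^k)}=D_{k+1}-r^2D_k.\qedhere
\]
\end{proof}

\subsection{Proof of Prop.~\ref{prop:upper}}

Let $L_k=V(z^k,u^k)+rD_k$ and $W_k=W(v^k,u^{k+1})$. Lemmas~\ref{lem:forms} and~\ref{lem:inertia} give
\[
W_k+D_{k+1}\le r\,L_k,\qquad L_{k+1}\le r\,(W_k+D_{k+1}).
\]
Hence $W_k\le r^{2k+1}L_0$. Completing the square,
\begin{equation}\label{eqn:square}
W(v,u)=r\mu\,\|v-\beta u\|^2+\Bigl(\frac1\ell-\frac{(1-r)^2}{4r\mu}\Bigr)\|u\|^2.
\end{equation}
The last coefficient is non-negative by \eqref{eqn:ident}, because $r\ge R_1$. The map $J_{\beta G}$ fixes the origin and has Lipschitz constant $1/(1+\beta\mu)=2r/(1+r)$. Therefore, for $k\ge1$,
\begin{equation}\label{eqn:ybound}
\mu\|y^{k}\|^2\le\frac{4r}{(1+r)^2}\,W_{k-1}\le\frac{4\,r^{2k}}{(1+r)^2}\,L_0.
\end{equation}
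By the first bound in \eqref{eqn:D0},
\[
L_0\le\mu\|x^0\|^2+\ip{x^0}{q^0}\le(\mu+\ell)\|x^0\|^2=\mu\kappa\|x^0\|^2.
\]
Finally, $r\ge R_1$ implies $2\sqrt\kappa/(1+r)\le1+\sqrt\kappa$, and \eqref{eqn:upper} follows. \qed

Each of the two lower bounds thus has its own counterpart in the algorithm. The condition $r\ge R_1$ makes $W$ non-negative, and $r\ge R_2$ makes the step in \eqref{eqn:a} admissible.

\subsection{Proof of Prop.~\ref{prop:count}}

By Prop.~\ref{prop:lower}, $R^{N(\varepsilon)}\le\varepsilon$, which is the lower bound.

For the upper bound, we estimate $L_0$ in terms of the cost. We have $V+W=(1+r)(\mu\|z\|^2+\|u\|^2/\ell)$, and $W\ge0$ by \eqref{eqn:square}. The second bound in \eqref{eqn:D0} and $G(x^0)\ge\frac\mu2\|x^0\|^2$ then give
\[
L_0\le(1+r)\bigl(\mu\|x^0\|^2+2F(x^0)\bigr)\le2(1+r)\bigl(F(x^0)+G(x^0)\bigr).
\]
In the original coordinates, \eqref{eqn:ybound} therefore shows that the algorithm started at any point $\bar x$ satisfies
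\begin{equation}\label{eqn:cost}
\mu\|y^k-x^*\|^2\le8\,r^{2k}\bigl(h(\bar x)-h(x^*)\bigr).
\end{equation}

We obtain $\bar x$ from $j=\lfloor4\sqrt\kappa\rfloor$ iterations of FISTA on $F+G$, started at $x^0$ with step-size $1/\ell$. This takes $j$ gradient calls. Since $F$ and $G$ are convex and $\nabla F$ is $\ell$-Lipschitz, \cite[Thm.~4.4]{BT} gives
\[
h(\bar x)-h(x^*)\le\frac{2\ell\,\|x^0-x^*\|^2}{(j+1)^2}\le\frac\mu8\,\|x^0-x^*\|^2.
\]
With $r=R$, \eqref{eqn:cost} now yields $\|y^k-x^*\|\le R^k\|x^0-x^*\|$ after $j+1+k$ calls. It remains to take $k=\lceil\log(1/\varepsilon)/\log(1/R)\rceil$. For quadratic $f$, we use the last claim of Prop.~\ref{prop:lower} and case (b) of Prop.~\ref{prop:upper} in the same way. \qed

\section{Convergence Speed of Douglas-Rachford Iterations}\label{sec:speed}

One may ask whether better parameters would bring the algorithms of \cite{BS} to the optimal rate. To cover all such choices at once, consider the iterations with two step-sizes \cite{DP,NAG},
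\begin{equation}\label{eqn:DR}
x^k=J_{\alpha_1f}(z^k),\qquad y^k=J_{\alpha_2g}\Bigl(x^k+\frac{\alpha_2}{\alpha_1}(x^k-z^k)\Bigr),\qquad z^{k+1}=z^k+\omega\,(y^k-x^k),
\end{equation}
where $\alpha_1>0$, $0<\alpha_2<1/\rho$ and $\omega\in\R$. We also allow the roles of $(f,\alpha_1)$ and $(g,\alpha_2)$ to be exchanged. The unmodified algorithms of \cite{BS} have $\alpha_1=\alpha_2$. After rescaling $z^k$, the shifted ones have $\alpha_1=\alpha/(1-\alpha\rho)$ and $\alpha_2=\alpha/(1+\alpha\rho)$.

\begin{prop}\label{prop:DR}
For any constants $\alpha_1,\alpha_2,\omega$ as above and either order, there are scalar quadratics $f$ and $g$ satisfying (A$_1$) and (A$_2$), with $x^*=0$, for which
\[
|z^k|\ge R_{\rm DR}^{\,k}\,|z^0|,\qquad\text{where}\quad R_{\rm DR}=\frac{\hat\kappa-1}{\hat\kappa+1}.
\]
\end{prop}

\begin{proof}
Take $g(x)=-\rho x^2/2$ and $f(x)=ax^2/2$ with $a\in\{s,\sigma\}$. In either order,
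\[
z^{k+1}=\bigl(1-c\,\lambda(a)\bigr)z^k,\qquad \lambda(a)=\frac{a-\rho}{1+\alpha_1a},
\]
where $c$ does not depend on $a$. Let $K=\lambda(\sigma)/\lambda(s)=\kappa(1+\alpha_1s)/(1+\alpha_1\sigma)$, and note that $K\ge\hat\kappa$. Since $K(1-c\lambda(s))-(1-c\lambda(\sigma))=K-1$, one of the two factors has modulus at least $(K-1)/(K+1)\ge R_{\rm DR}$.
\end{proof}

We always have $R_{\rm DR}>R_2$. Also, $R_{\rm DR}>R_1$ is equivalent to $\hat\kappa>\sqrt\kappa$, that is, to $\rho>s\sigma/(s+\sigma)$. This leads to three regimes.
\begin{enumerate}[(i)]
\item If $\rho<s\sigma/(s+\sigma)$, the step-size $\alpha=1/\sqrt{(s-\rho)(\sigma-\rho)}$ is below $1/\rho$. With this step-size, the shifted Peaceman-Rachford operator contracts by $R_1$ \cite{GiBo}. By Prop.~\ref{prop:lower}, no algorithm has a better rate.
\item If $\rho>s\sigma/(s+\sigma)$ and $R_1\ge R_2$, no choice of parameters in \eqref{eqn:DR} attains $R_1$, but the algorithm of Prop.~\ref{prop:upper} does.
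\item If $R_2>R_1$, no algorithm attains $R_1$ on the whole class. The optimal rate is $R_2$, which \eqref{eqn:DR} again fails to attain.
\end{enumerate}

The gap grows as the penalty uses up the available convexity. As $\rho\uparrow s$ with $s$ and $\sigma$ fixed,
\[
1-R\sim\frac{\min\{2,\sqrt{\sigma/s}\}}{\sqrt\kappa},\qquad 1-R_{\rm DR}\sim\frac{2\sigma}{s\,\kappa}.
\]
So \eqref{eqn:DR} needs at least of the order of $\kappa$ iterations per digit in the worst case, whereas the order $\sqrt\kappa$ is necessary and sufficient for general algorithms. Table~\ref{tab:rates} evaluates the formulas once in each regime. Its first row has the parameters of Experiment~2 in \cite{BS}.

\begin{table}[h]
\centering
\caption{Values of the rate formulas. The optimal rate is in bold.}\label{tab:rates}
\begin{tabular}{ccc|ccccc}
Regime & $\sigma/s$ & $\rho/s$ & $\mu_T$ in \eqref{eqn:muT} & $R_{\rm DR}$ & $1-1/\sqrt\kappa$ & $R_1$ & $R_2$\\ \hline
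(i) & 5.44 & 0.50 & 0.618 & 0.290 & 0.682 & \textbf{0.517} & 0.258\\
(ii) & 5.44 & 0.99 & 0.990 & 0.976 & 0.953 & \textbf{0.909} & 0.889\\
(iii) & 2.00 & 0.99 & 0.972 & 0.961 & 0.900 & 0.819 & \textbf{0.859}
\end{tabular}
\end{table}

\section{Outlook}\label{sec:outlook}

Moving a quadratic from the data term to the penalty makes both terms convex, but it caps the step-size available for the data term. We have found the exact effect of this cap on the worst-case linear rate. Inertia removes the effect when $f$ is quadratic or $R_1\ge R_2$. Otherwise, the cap slows down every deterministic algorithm.

Several cases are not covered. Our examples have a dimension proportional to the number of calls, and the resisting-oracle argument does not apply to randomized algorithms. At the boundary $\rho=s$, the rate $R$ tends to one, and the corresponding question is the best constant in a sublinear bound on the cost. Finally, for sums of more than two terms, which are raised in \cite{BS}, each term that gives up curvature has its own cap. We do not know how these caps combine in the optimal rate.

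\end{document}
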